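# How much signal does a greedy copula tree need? Sharp exponents for qualitative covariates under local alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the approximation error of tree-based conditional copula estimation, for the tree that the greedy algorithm actually grows. There are $d\ge2$ independent uniform qualitative covariates with $M$ modalities each, and the margins are unknown. The parameter of a regular one-parameter copula family is $\theta_*+\sqrt{S/n}\,H(\mathbf x)$, where $H$ is bounded and depends on the modalities through a fixed number of hidden classes. We let $n\to\infty$ and then $M\to\infty$. With two covariates, the pruned tree recovers every such $H$ as soon as $S\ge M^{1+\varepsilon}$, without any assumption of marginal signal. No method can do so when $S=O(M)$. With $d\ge3$ covariates and two classes per covariate, $S\ge M^{d-1+\varepsilon}$ suffices. The exponent $d-1$ is sharp for the algorithm, and for $d=2$ it can still fail at $S=M\exp(c\sqrt{\log M})$. The same results hold for least squares CART in a Gaussian $d$-way layout.

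## 1 Introduction

By Sklar's theorem, the conditional law of a random vector separates into conditional margins and a conditional copula. The latter is often assumed not to depend on the covariates (see Derumigny and Fermanian, 2017; Portier and Segers, 2018). Bonacina, Lopez and Thomas (2024) relax this simplifying assumption by fitting one parametric copula on each leaf of a tree, grown and pruned by the CART algorithm of Breiman et al. (1984). Their theory bounds the stochastic error on a given partition. It leaves open the approximation error, that is, whether the algorithm finds a good partition. We address this question for qualitative covariates with many modalities. Their application has two such covariates, a year and a geographical zone.

Guarantees for greedy trees usually require the signal to be visible one covariate at a time. This is ensured by additivity (Scornet et al., 2015; Klusowski and Tian, 2024), by submodularity (Syrgkanis and Zampetakis, 2020), or by conditions on the impurity decrease (Chi et al., 2022; Mazumder and Wang, 2023; Xu, Cai and Tan, 2026). With many binary covariates, Tan et al. (2024) prove that a condition of this kind is necessary: a checkerboard then requires exponentially many observations. Exhaustive search over partitions needs no such condition (Gao et al., 2016; Xu, Ghosh and Tan, 2026), but is much more expensive.

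We show that the picture is different when each covariate has many modalities. Our setting is a uniform design, local alternatives of strength $S$, and a fixed number of hidden classes per covariate. The strength $S$ is the sample size times the squared amplitude of the variation of the copula parameter. As $n\to\infty$ and then $M\to\infty$, the unmodified algorithm behaves as follows.

| Setting | Recovers every target if | Misses a checkerboard if |
|---|---|---|
| $d=2$, any fixed number of classes | $S\ge M^{1+\varepsilon}$ | $S\le M\exp(c\sqrt{\log M})$ |
| $d\ge3$, two classes per covariate | $S\ge M^{d-1+\varepsilon}$ | $S\le M^{d-1}(\log M)^{-4d}$ |

Any method needs $S/M\to\infty$, and estimating each cell separately needs $S/M^d\to\infty$. Thus greedy splitting attains the optimal exponent with two covariates, and loses a factor $M$ with each further one.

The reason is that sorting modalities amplifies random imbalances. A split made on pure noise changes the class proportions of one covariate by about $M^{-1/2}$. This creates a faint marginal effect of the other covariate, which biases the next ordering. For $d=2$, each such step multiplies the imbalance by about $\sqrt{S/M}$, while also shrinking the node. A similar amplification occurs in majority dynamics (Benjamini et al., 2016), and $d-1$ is also the exponent of randomly started tensor power iteration (Richard and Montanari, 2014; Wu and Zhou, 2024). Our proofs borrow Gaussian conditioning from Bolthausen (2014) and Bayati and Montanari (2011), and the comparison of two trajectories near a saddle point from Jin et al. (2017). The main work lies in controlling the thresholds and the choice of covariate, which both depend on the data.

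Section 2 presents the model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Copula trees with qualitative covariates

### 2.1 Model and notations

We observe $n$ independent copies of $(\mathbf Y,\mathbf X)$, where $\mathbf X$ is uniform on $\mathcal X=\{1,\dots,M\}^d$ and $d\ge2$. The elements of $\mathcal X$ are called cells. Given $\mathbf X=\mathbf x$, the vector $\mathbf Y$ has arbitrary continuous margins. Its copula belongs to a family $\{C_\theta:\theta\in\Theta\}$ with densities $c_\theta$, and has parameter
$$\theta^0(\mathbf x)=\theta_*+\sqrt{S/n}\;H(\mathbf x).\tag{1}$$
Let $\|\cdot\|$ be the $L^2$ norm under the law of $\mathbf X$. The approximation error of a tree $\mathbb T$ is
$$\mathcal A(\mathbb T)=\min\{\|H-f\|^2:\ f\text{ is constant on each leaf of }\mathbb T\}.$$

### 2.2 Estimation of the margins

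The margins are estimated by rescaled empirical distribution functions within each cell. In a cell with $n_{\mathbf x}$ observations, the pseudo-observations $\widehat{\mathbf U}_i$ are therefore the componentwise ranks divided by $n_{\mathbf x}+1$.

### 2.3 Estimation of the dependence structure

We use the procedure of Bonacina et al. (2024, Section 2.2).

**Construction of the maximal tree.** At a node, the modalities of each covariate are sorted by their maximum pseudo-likelihood estimates within that node. Among all cuts of these $d$ orderings, the one with the largest gain in log-likelihood is made. This is repeated while the gain is positive. The same observations are used at every level.

**Pruning step.** The estimator $\bar\theta$ maximizes
$$\frac1n\sum_{i=1}^n\log c_{\widehat\theta(\mathbf X_i|\mathbb T)}(\widehat{\mathbf U}_i)-\lambda\,|\mathbb T|\tag{2}$$
over the subtrees $\mathbb T$ of the maximal tree. Here $\widehat\theta(\cdot|\mathbb T)$ is the leafwise estimate and $|\mathbb T|$ is the number of leaves.

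## 3 Consistency results

### 3.1 Conditions and assumptions

**Assumption 1.** The set $\Theta$ is a compact interval with $\theta_*$ in its interior. The family is differentiable in quadratic mean at $\theta_*$, with score $\psi$ and Fisher information $I>0$. The average pseudo-log-likelihood $\mathcal L_r$ of a sample $\mathbf U_1,\dots,\mathbf U_r$ from $C_{\theta_*}$ is twice continuously differentiable. Moreover, in probability as $r\to\infty$:

- (a) $\mathcal L_r$ converges uniformly to a continuous function maximized only at $\theta_*$;
- (b) $\mathcal L_r''\to-I$ uniformly on any sequence of neighborhoods shrinking to $\theta_*$;
- (c) $\sqrt r\,\mathcal L_r'(\theta_*)-r^{-1/2}\sum_i\{\psi(\mathbf U_i)+\sum_j\psi_j(U_i^{(j)})\}\to0$, for some centered square integrable functions $\psi_j$.

These are the usual expansions behind rank-based pseudo-likelihood estimation (Genest et al., 1995; Tsukahara, 2005). They hold for the bivariate Frank family, retained in the application of Bonacina et al., because its log-density is smooth on $\Theta\times[0,1]^2$. We write $V$ for the variance of the term in braces.

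**Condition 2.** We have $|H|\le1$. The modalities of each covariate fall into at most $K$ classes, and $H(\mathbf x)$ depends only on the classes of the coordinates of $\mathbf x$. In addition, at least one of the following holds:

- (i) $d=2$;
- (ii) $K=2$;
- (iii) $H$ is a sum of functions that each omit at least one covariate.

The classes are unknown and their sizes are arbitrary. Case (i) includes every tree with $K^0$ leaves on two covariates, with $K=2^{K^0}$.

We say that an event holds *with high probability* if the $\liminf$ of its probability as $n\to\infty$ tends to one as $M\to\infty$, uniformly over the stated $H$ and $S$. Assumption 1 is in force throughout this section.

### 3.2 Asymptotic theory for the maximal tree

We first identify the limit in $n$.

**Proposition 1.** Fix $M$, $S$ and $H$, and take $\lambda=M\log M/n$. As $n\to\infty$, the maximal tree and $\sqrt{n/S}\,(\bar\theta-\theta_*)$ converge jointly in law to $(\mathbb T,\widehat f/\beta)$. Here $\mathbb T$ is the maximal least squares CART tree of the array
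$$Z(\mathbf x)=\beta H(\mathbf x)+W(\mathbf x),\qquad W(\mathbf x)\ \text{i.i.d. }\mathcal N(0,1),\qquad\beta^2=\frac{I^2S}{VM^d},\tag{3}$$
and $\widehat f$ is its pruned fit, for the residual sum of squares plus $2(I/V)M\log M$ per leaf.

The remaining results are proved in model (3). They therefore also hold for ordinary CART on a Gaussian array, with $S=\beta^2M^d$ and a single limit $M\to\infty$.

**Theorem 2.** Fix $d$, $K$ and $\varepsilon,\eta>0$. Suppose that $H$ satisfies Condition 2 and that $S\ge M^{d-1+\varepsilon}$. Let $\mathbb T_0$ be the maximal tree cut at depth $T=\lceil(\log M)^{3/4}\rceil$. Then $\mathcal A(\mathbb T_0)\le\eta$ with high probability.

Thus $M^{o(1)}$ greedily chosen leaves suffice, even when all marginal effects vanish.

For the converse, let $M$ be even. The *checkerboard* is $H(\mathbf x)=\prod_{j=1}^ds(x^{(j)})$, where $s$ takes each of the values $\pm1$ on half of the modalities. It satisfies Condition 2(ii).

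**Theorem 3.** Fix $d$ and $\delta,\eta\in(0,1)$, and let $H$ be the checkerboard. There is $c=c(\delta)>0$ with the following property. Suppose that
$$S\le M\exp(c\sqrt{\log M})\ \text{ if }d=2,\qquad S\le M^{d-1}(\log M)^{-4d}\ \text{ if }d\ge3.$$
Then, with high probability, every subtree $\mathbb T$ of the maximal tree with at most $M^{d-\delta}$ leaves has $\mathcal A(\mathbb T)\ge1-\eta$.

In Theorem 2, it is not enough for $H$ to be close to a function with few classes.

**Proposition 4.** Let $d=2$, fix $\varepsilon,\delta,\eta\in(0,1)$, and let $S=M^{2-\varepsilon}$ with $M$ a power of two. There is a function $H$, within $O(1/\log M)$ of the checkerboard in supremum norm, for which the conclusion of Theorem 3 holds.

### 3.3 Consistency of the pruning step

**Theorem 5.** Take $\lambda=M\log M/n$ in (2). Under the hypotheses of Theorem 2, with high probability,
$$\frac nS\,\|\bar\theta-\theta^0\|^2\le\eta .$$
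Under those of Theorem 3, this loss is at least $1-\eta$ with high probability.

The penalty depends neither on $K$ nor on $S$.

**Remark.** No estimator is uniformly consistent when $S=O(M)$. Indeed, take $H(\mathbf x)=s(x^{(1)})$ with independent random signs $s$. Each sign affects about $n/M$ observations. By differentiability in quadratic mean, the two corresponding laws have Hellinger affinity bounded away from zero, so a positive fraction of the signs is missed on average.

## 4 Conclusion

Under local alternatives and a uniform design, the greedy copula tree recovers every tree of fixed size on two qualitative covariates, with the optimal exponent of signal strength. With $d$ covariates and two classes each, its exact exponent is $d-1$.

The results have several limits. They give no rate of convergence in $M$. They take $n\to\infty$ first, so they do not cover sparsely populated cells. For $d\ge3$, we have not proved the upper bound when there are both more than two classes and an interaction of order $d$. Finally, for $d=2$ the exact subpolynomial factor in the threshold remains open.

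## 5 Appendix

Section 5.1 reduces the problem to model (3), and Section 5.2 collects facts about single splits. Theorem 2 is proved in Section 5.3. The other results follow in Sections 5.4 to 5.6.

### 5.1 Proof of Proposition 1

Let $r=n/M^d$ and condition on the covariates, so that $n_{\mathbf x}/r\to1$. The cells are independent, and their ranks do not depend on the margins. By contiguity, (a)–(c) remain valid under (1).

Since copula margins do not depend on $\theta$, the score $\psi$ is orthogonal to each $\psi_j(U^{(j)})$. In particular $V\ge I$. Let $Z_n(\mathbf x)$ be $\sqrt{n_{\mathbf x}/V}\,\mathcal L'_{n_{\mathbf x}}(\theta_*)$, computed in cell $\mathbf x$. By Le Cam's third lemma, $Z_n$ converges in law to the array (3).

Let $A$ be a set of cells and $\bar Z_{n,A}$ the mean of $Z_n$ on it. By (a), the estimate $\widehat\theta_A$ computed on $A$ is consistent. By (b),
$$\sqrt r\,(\widehat\theta_A-\theta_*)=\sqrt V\,\bar Z_{n,A}/I+o_P(1),$$
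and the maximal log-likelihood on $A$ exceeds its value at $\theta_*$ by $V|A|\bar Z_{n,A}^2/(2I)+o_P(1)$.

The algorithm makes finitely many comparisons between such quantities. In the limit there are almost surely no ties, since each tie is the zero set of a nonzero polynomial in $Z$. For least squares, the best subset split is a cut of the sorted means (Fisher, 1958). The continuous mapping theorem concludes. ∎

### 5.2 Preliminary results

From now on we work in model (3), with $M$ large and at most $K$ classes per covariate. The positive constants $c,C$ never depend on $M$, $H$ or $\beta$.

A node is a product $v=A_1\times\dots\times A_d$, with sides $N_j=|A_j|$ and $|v|$ cells. The slice of $a\in A_j$ is the set of cells of $v$ whose $j$th coordinate is $a$. We use the following notation, dropping $j$ when it is clear:

- $z_j(a)$ is the mean of $Z$ on the slice of $a$, up to an additive constant common to all $a$;
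- $r_j(\alpha)$ is the mean of $\beta H$ on a slice of class $\alpha$;
- $p_j(\alpha)$ is the proportion of class $\alpha$ in $A_j$;
- $\sigma_j^2=N_j/|v|$ is the inverse size of a slice.

Consider a split that puts a fraction $\pi$ of $A_j$ in one child, with child means differing by $\gamma\sigma_j$. It reduces the residual sum of squares by $N_j\pi(1-\pi)\gamma^2$. Let $g_j$ be the largest value of $\pi(1-\pi)\gamma^2$. The algorithm maximizes $N_jg_j$, and cuts the values $z_j(a)$ at the midpoint $\tau$ of the two child means. The child $v^+$ with the larger values is the right child. By the definition of $g_j$, every $E\subset A_j$ satisfies
$$\frac1{N\sigma}\Big|\sum_{a\in E}\{z(a)-\bar z\}\Big|\le\Big(\frac{g|E|}N\Big)^{1/2},\tag{4}$$
where $\bar z$ is the mean over $A_j$.

#### 5.2.1 Distribution of the slice means

Let $\widehat\nu_{j,\alpha}$ be the counting measure of the values $z_j(a)$ of class $\alpha$ in a node. We compare it with a measure $\nu_{j,\alpha}$ defined recursively.

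- At the root, it is the size of the class times $\mathcal N(r_j(\alpha),\sigma_j^2)$.
- At a split on $j$, it is restricted to the half-line defining the child.
- At any other split, it is convolved with the normal law whose mean and variance are the increments of $r_j(\alpha)$ and $\sigma_j^2$.

**Lemma 6.** The additive constants can be chosen, using auxiliary randomness, so that the following holds along each fixed sequence of left and right moves. A split on $i$ leaves the retained values $z_i(a)$ unchanged. Given the past, it adds to the values $z_j(a)$, $j\ne i$, independent normal variables with the means and variances just described.

Moreover, fix $C_*$, and put $\ell=C\sqrt{\log M}$ and $L=C\log M$ with $C$ large. On an event $\mathcal E$ of probability tending to one, at all nodes of depth at most $C_*\log M$,
$$|z_j(a)-r_j(\alpha)|\le\ell\sigma_j,\qquad|\widehat\nu_{j,\alpha}(\mathcal I)-\nu_{j,\alpha}(\mathcal I)|\le L\,\widehat\nu_{j,\alpha}(\mathcal I)^{1/2}+L^2,\tag{5}$$
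for all $j$ and $\alpha$, all $a\in A_j$ of class $\alpha$, and all intervals $\mathcal I$.

*Proof.* Let $\mathcal V_v$ be the space of arrays supported on $v$ whose slice sums all vanish. We claim that, given the slice means of $v$ and its ancestors, the projection of $W$ on $\mathcal V_v$ is standard Gaussian. This is clear at the root.

Let $v'$ be a child obtained by splitting $i$. It is determined by the slice means at $v$. The new information at $v'$ consists of the centered increments of the slice means for $j\ne i$. Their noise parts are the inner products of $W$ with the arrays
$$\Big(\mathbf 1_{\{a\}}-\frac{\mathbf 1_{A_j}}{N_j}\Big)\otimes\Big(\frac{\mathbf 1_{A_i'}}{N_i'}-\frac{\mathbf 1_{A_i}}{N_i}\Big)\otimes\bigotimes_{l\ne i,j}\frac{\mathbf 1_{A_l}}{N_l}.$$
These arrays lie in $\mathcal V_v$ and are orthogonal to $\mathcal V_{v'}\subset\mathcal V_v$, which proves the claim by induction. They are also orthogonal for different $j$. For a given $j$, their Gram matrix is the centering matrix times the increment of $\sigma_j^2$. Adding one common independent normal variable therefore makes the increments independent. The root is treated in the same way.

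The variances are known before the increments are drawn. Along a fixed sequence of moves, we may thus represent $z_j(a)-r_j(\alpha)$ as $\mathcal B_{j,a}(\sigma_j^2)$, for independent Brownian motions $\mathcal B_{j,a}$. Each $\sigma_j^2$ equals $1/k$ for some $k\le M^{d-1}$, so the first bound in (5) follows from a union bound.

Next, $\widehat\nu_{j,\alpha}(\mathcal I)$ counts the Brownian paths of class $\alpha$ in an intersection of $O(\log M)$ sets of the form $\{\mathcal B(1/k)\in\text{half-line}\}$. The expected count for that same set is $\nu_{j,\alpha}(\mathcal I)$. The shatter coefficient $\mathcal S$ of these intersections on $2M$ points satisfies $\log\mathcal S=O(\log^2M)$. By the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-2t$, all counts $\widehat\nu$ and expected counts $\nu$ satisfy
$$|\widehat\nu-\nu|\le2\{\max(\widehat\nu,\nu)\log(4\mathcal S/t)\}^{1/2}.$$
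Take $t=e^{-\log^2M}$ and a union bound over the polynomially many sequences of moves. ∎

We work on $\mathcal E$ from now on. By the Brownian representation and Prékopa's theorem, the density of $\nu_{j,\alpha}$ is that of $\mathcal N(r_j(\alpha),\sigma_j^2)$ times a log-concave function bounded by $M$. After normalization, it therefore has variance at most $\sigma^2$ and kurtosis bounded by an absolute constant. It also satisfies
$$\mathbb P(|z-\mathbb Ez|>t\sigma)\le2e^{-t^2/2};\tag{6}$$
see Saumard and Wellner (2014) for these standard facts. In units of $\sigma$, the region outside $r(\alpha)\pm\ell\sigma$ contributes $O(M^{-10})$ to its mass and to its first four moments about $r(\alpha)$.

Call a set of modalities *tame* if its values have variance at most $2\sigma^2$ and kurtosis at most one plus the above constant. A class with at least $M^{0.99}$ members in a node is tame. Indeed, by (5), its first four central moments are within $M^{-0.49}$ of those of the normalized $\nu_{j,\alpha}$, in units of $\sigma$. The density bound shows that the variance of the latter is at least $cM^{-0.02}$.

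#### 5.2.2 Balance of the splits

**Lemma 7.** If $u$ is an ancestor of $v$ and $N_j(v)\ge L^3$, then
$$g_j(v)\ge c\,\frac{N_j(v)^2}{N_j(u)^2}\Big(1-\frac{\sigma_j^2(u)}{\sigma_j^2(v)}\Big).$$
This also holds with $N_j(u)$ replaced by $M$ and $\sigma_j(u)$ by $0$.

*Proof.* Put $s^2=\sigma_j^2(v)-\sigma_j^2(u)$. Restrictions only remove mass, so the density of $\sum_\alpha\nu_{j,\alpha}$ at $v$ is at most $N_j(u)/s$. By (5), at most half of the values lie within $sN_j(v)/\{8N_j(u)\}$ of $\bar z$. At least a quarter thus lie farther away on one side. Apply (4) to them. ∎

For the split made at a node, let $\pi\le1/2$ be the fraction sent to the smaller child. Let $\pi_\alpha$ be the fraction of class $\alpha$ sent there, and put
$$D=\sum_\alpha p(\alpha)^{1/2}(\pi_\alpha-\pi)^2.$$
The split is *separating* if each child lacks some class present in the node. It is *regular* if $\pi\ge c_0$ and $g\le C_0$. The constants $c_0$ and $C_0\ge2$ depend only on $K$ and are chosen in the next proof.

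**Lemma 8.** Suppose that all sides are at least $M^{0.999}$ and that the split is not separating. Then $\pi\ge g/(16\ell^2)$. If moreover the split is not regular, then $D\ge c\sqrt\pi$.

*Proof.* Take $\sigma=1$. If $\gamma>4\ell$, each child contains a value at distance more than $2\ell$ from $\tau$. By (5), it contains the whole class of that value, and the split is separating. Hence $\gamma\le4\ell$, which gives the first claim.

We next prove the following, for some $c_1=c_1(K)>0$.

> (7) If $\pi\le1/4$ and a tame set supplies at least $1/K$ of the smaller child, then it sends at least a fraction $c_1$ of its members to that child.

Let $p$ be the proportion of the set, $\pi'$ the fraction it sends, and $s^2$ its mean of $(z-\bar z)^2$. Its mean of $(z-\bar z)^4$ is at most $Cs^4$. By the Paley–Zygmund inequality, a fixed fraction of it lies at distance at least $s/2$ on one side of $\bar z$. Then (4) gives $ps^2\le Cg\le C\pi\gamma^2$. The smaller child lies at distance at least $(1/2-\pi)\gamma\ge\gamma/4$ from $\bar z$. Since $p\pi'\ge\pi/K$, Markov's inequality gives
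$$\pi'\le Cs^4/\gamma^4\le C(\pi/p)^2\le CK^2\pi'^2 .$$
This proves (7). Set $c_0=\min(1/4,c_1/2)$.

Suppose that $\pi<c_0$. Some class supplies at least $1/K$ of the smaller child. By the first claim and Lemma 7, it has at least $M^{0.99}$ members, so it is tame. Then (7) gives $D\ge(\pi/K)^{1/2}c_1^2/4$.

Suppose now that $\pi\ge c_0$ and $D<\sqrt\rho\,c_0^2/4$, where $\rho=c_0/(144K)$. A class with $p(\alpha)\ge\rho$ is tame, and has at least a fraction $c_0/2$ on each side of $\tau$. Its mean of $|z-\tau|$ is therefore at most some $C'$. By (4), the other classes contribute at most $2\sqrt{K\rho g}$ to $N^{-1}\sum|z-\bar z|$. Since $\sum(z-\bar z)=0$, we get $|\bar z-\tau|\le2C'+4\sqrt{K\rho g}$. Hence
$$\sqrt{c_0g}\le2\pi(1-\pi)\gamma\le\frac1N\sum|z-\bar z|\le3C'+\tfrac12\sqrt{c_0g}.$$
So $g$ is bounded by a constant, which we take as $C_0$, and the split is regular. ∎

The *cost* of a move from $v$ to a child $v'$ is $\log(|v|/|v'|)$.

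**Lemma 9.** Suppose that the sides of $v$ are at least $L^3$, and that the irregular splits leading to $v$ have total cost at most $B$. Then $N_j(v)\le C_BN_i(v)$ and $g_j(v)\ge1/C_B$ for all $i,j$.

*Proof.* Fix $i\ne j$ and follow $\rho=\log(N_j/N_i)$ along the path. Let $u,u'$ be successive nodes at which $i$ is split regularly, and put $t=\log\{N_j(u)/N_j(u')\}$. At $u'$, the greedy choice and Lemma 7 give $C_0N_i\ge N_jg_j\ge cN_je^{-2t}$. Therefore
$$\rho(u')\le C+2t,\qquad\rho(u')\le\rho(u)-t+B+\log(1/c_0),$$
and so $3\rho(u')\le2\rho(u)+C+2B$. At the first such node, $\rho\le B$. After each such node, $\rho$ increases by at most $B+\log(1/c_0)$ before the next one. Hence $\rho$ is bounded above.

For the second claim, apply Lemma 7 to the last ancestor $u$ with $\sigma_j^2(u)\le\sigma_j^2(v)/2$. Each move has bounded cost, so $\sigma_j(u)$ is comparable to $\sigma_j(v)$. By the first claim, $N_j(u)$ is then comparable to $N_j(v)$. If there is no such ancestor, then $N_j(v)\ge cM$, and the last statement of Lemma 7 applies. ∎

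### 5.3 Proof of Theorem 2

After decreasing $\varepsilon$, we may assume that $\varepsilon<1$ and $\beta^2\ge M^{-1+\varepsilon}$. We first show that most cells lie in a node below which the class proportions barely move. We then show that this is very unlikely unless $H$ is nearly constant on that node.

#### 5.3.1 Most paths meet a calm node

Fix $B$ and put $J=\lfloor\sqrt{\log\log M}\rfloor$. We call a node:

- *admissible* if its depth is at most $T$ and the irregular splits leading to it have total cost at most $B$;
- *quiet* if its split is regular, both children contain all of its classes, and $D\le(\log M)^{-2/3}$;
- *calm* if it is admissible, has depth at most $T-J$, and is quiet together with all its descendants within $J$ levels.

The sides of an admissible node are at least $e^{-B}c_0^TM=M^{1-o(1)}$, so Lemmas 8 and 9 apply to it.

**Lemma 10.** On $\mathcal E$, the fraction of cells that belong to no calm node is at most $C/B+o(1)$, where $C$ does not depend on $B$.

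*Proof.* Fix the data and follow the path of a uniformly random cell. The quantity $\sum_{j,\alpha}p_j(\alpha)^{1/2}$ lies in $[0,d\sqrt K]$. Its expected decrease at a split is
$$\sum_\alpha p(\alpha)^{1/2}\Big\{1-\sqrt{\pi\pi_\alpha}-\sqrt{(1-\pi)(1-\pi_\alpha)}\Big\}\ge D/2.$$
The expected sum of $D$ along the path is therefore bounded. Also, a path contains at most $dK$ separating splits.

The expected cost of a split is the entropy of $\pi$, which is at most $C\sqrt\pi$. By Lemma 8, the irregular splits made at admissible nodes have bounded expected total cost. Hence the path stays admissible up to depth $T$ with probability at least $1-C/B$.

At an admissible node, Lemmas 8 and 9 show that an irregular, nonseparating split has $D\ge c/\ell>(\log M)^{-2/3}$. A regular split in which one child lacks a class removes that class from the path with probability at least $c_0$. Thus the expected number of admissible nodes on the path that are not quiet is $O((\log M)^{2/3})$.

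Consider an admissible node of depth at most $T-J$ that is not calm. With probability at least $c_0^J$, the path from it reaches a nonquiet admissible node within $J$ levels. The expected number of such noncalm nodes on the path is thus $O(Jc_0^{-J}(\log M)^{2/3})=o(T)$. Markov's inequality concludes. ∎

#### 5.3.2 Behavior below a calm node

Call a node *stalled* if it lies between $J/3$ and $2J/3$ levels below a calm node. All nodes considered from now on are stalled, or a bounded number of levels below a stalled node. Throughout the $J$ levels below a calm node, the following facts hold.

- The class proportions vary by $O(J(\log M)^{-1/3})=o(1)$.
- The sides are comparable, and $\sigma_j=M^{-(d-1)/2+o(1)}$.
- Consequently, there is a constant $R$ such that every covariate is split in any $R$ consecutive levels of a path.
- By (5), each class present in the covariate being split satisfies
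$$|r(\alpha)-\tau|\le\ell\sigma.\tag{8}$$

A *run* is a maximal sequence of consecutive splits on the same covariate. A node is *fresh* if it starts a run. At a fresh node, the values of the split covariate have just received normal increments of variance at least $c_0\sigma^2$.

Lemmas 11 and 13 are deterministic statements about sequences of outcomes in $\mathcal E$, with $M\to\infty$ and with $H$ and $\beta$ allowed to vary. We extract subsequences freely. In particular, the class proportions converge, and a class is called *common* if its limit $p_\alpha$ is positive.

**Lemma 11.** At a sequence of fresh nodes, the density of $(z-\tau)/\sigma$ under $\nu_\alpha/N$ converges uniformly to $p_\alpha\varphi$. Here $\varphi$ is a positive, continuous, log-concave density with sub-Gaussian tails, and it does not depend on $\alpha$.

*Proof.* Because of the last convolution, each density and its derivative are bounded by a constant times its mass. This settles the classes that are not common.

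The normalized law of a common class satisfies (6), and has mass bounded below on both sides of $\tau$. It is therefore tight. Along a subsequence, its density converges uniformly to a limit with the stated regularity. It remains to compare two common classes.

Let $\bar F_1,\bar F_2$ be the survival functions of their normalized measures. Say that they are $(s,\rho)$-close if, for some $b$ and all $z$,
$$\bar F_2(z+b+s)-\rho\le\bar F_1(z)\le\bar F_2(z+b-s)+\rho .$$
Fix $k$, and let $\sigma'$ be the value of $\sigma$ at the ancestor $k$ levels up. Since the sides stay comparable, $\sigma'\le Ce^{-ck}\sigma$. At that ancestor, (6) makes the two laws $(2k\sigma',4e^{-k^2/2})$-close.

Convolution with two normal laws of equal variance preserves closeness. A restriction replaces $\bar F$ by $\min(1,\bar F/q)$ or by $\max\{0,(\bar F-q)/(1-q)\}$, where $q$ is the mass to the right of the threshold. The two values of $q$ stay away from $0$ and $1$, and differ by $o(1)$ because the node is quiet. So a restriction changes $\rho$ into at most $C\rho+o(1)$.

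The two limits are thus $(Cke^{-ck},4C^ke^{-k^2/2})$-close for every $k$, and hence are translates of each other. They have positive densities and the same mass on $(0,\infty)$, so they coincide. ∎

Put $\kappa=\varepsilon/(24d)$, and fix a large integer $k$ depending on $R$ and $\varepsilon$. A position in the tree is a finite sequence of left and right moves. For two outcomes, $\Delta$ denotes the difference of a quantity evaluated at the same position. We write $e_\alpha$ for the indicator vector of class $\alpha$.

**Lemma 12.** Fix a position $v$, a covariate $i$ and two of its classes $\alpha\ne\alpha'$. Let $\Omega\subset\mathcal E$ be an event on which $v$ is stalled, fresh and split on $i$, with $p_i(\alpha),p_i(\alpha')\ge c$. If $\mathbb P(\Omega)\ge M^{-\kappa}$, then $\Omega$ contains two outcomes, called *twins*, such that:

1. they have the same node $v$ and the same measures $\nu$ at $v$;
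2. they split the same covariate at each position within $k$ levels below $v$;
3. at each node reached from $v$ by one or more right moves on $i$ only,
$$\Delta p_i=t\,(e_\alpha-e_{\alpha'})\quad\text{with }|t|\ge M^{-1/2-2\kappa}.\tag{9}$$

*Proof.* Condition on all values along the path to $v$, except the last increments of the values $z_i(a)$. These values are then independent and normal, with means $m_a$ and a common variance in $[c_0\sigma^2,\sigma^2]$. Let $b$ be the mean of the normalized $\nu_\alpha$ at $v$, which is fixed by the conditioning.

On $\Omega$, a run has at most $R$ splits, all of them quiet. Each threshold of a run starting at $v$ thus leaves a fixed fraction of both classes on each side. By (5) and (6), these thresholds and the mean of the normalized $\nu_{\alpha'}$ lie within $C'\sigma$ of $b$, for some constant $C'$. By (5) and Chebyshev's inequality at the parent, at least half of each class has $|m_a-b|\le(C'+2)\sigma$. We may restrict attention to histories with this last property.

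Among these modalities, form at least $cN$ disjoint pairs, each with one member from each class. Call a pair *active* if one of its values lies in $b+\sigma[C'+1,C'+2]$ and the other in $b-\sigma[C'+1,C'+2]$. Pairs are active independently, with probability bounded below. So at least $cN$ are active, except with probability $e^{-cN}$.

Condition further on the set of active pairs, on their unordered values, and on all the other values. This fixes the thresholds of the run. Let $Q$ count the active pairs in which class $\alpha$ has the larger value. It is a sum of independent Bernoulli variables. Their odds are ratios of normal densities at bounded arguments, so they are bounded above and below. Each value of $Q$ therefore has conditional probability at most $C/\sqrt N$.

There are boundedly many ways to choose the covariates split within $k$ levels below $v$. For one such choice and one value of the conditioning, $Q$ thus takes at least $c\sqrt NM^{-\kappa}$ values on $\Omega$. Two of them differ by at least $M^{1/2-2\kappa}$, which gives (9). ∎

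There are only $2^{T+1}=M^{o(1)}$ positions. Hence, if a type of event $\Omega$ cannot contain twins for large $M$, then with probability tending to one it occurs at no position.

Now take a sequence of twins at $v$, and let $\sigma_*=\sigma_1(v)$ and $N_*=N_1(v)$. For each covariate, keep only the classes present at $v$, and label a largest one $0$. At a position $w$ at or below $v$ where $j$ is split, define
$$y_w(\alpha)=\frac{r_j(\alpha)-r_j(0)}{\sigma_*},\qquad\delta_w=\max_\alpha|\Delta y_w(\alpha)|.$$
Let $E_w$ be the maximum of $M^{-1/2}$ and of the $\delta_u$, for $u$ on the path from $v$ to $w$, excluding $w$. By (8), $y_w$ and $\delta_w$ are $O(\ell)$. Both are constant along a run, and $\delta_v=0$.

**Lemma 13.** The following holds within $k$ levels below $v$.

- (i) For all $j$, we have $|\Delta p_j(w)|+|\Delta N_j(w)|/N_*\le M^{o(1)}E_w$.
- (ii) Suppose that $j$ is split at $w$ and that $\delta_w\ge M^cE_w$ for some $c>0$. Suppose also that $\Delta y_w/\delta_w\to h$, where $h$ is not constant on the common classes. Let $w'$ be reached from $w$ by one or more right moves on $j$ only. Then, for some $\chi>0$,
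$$\Delta p_j(w')(\alpha)/\delta_w\ \longrightarrow\ \chi\,p_\alpha\Big(h_\alpha-\sum_{\alpha'}p_{\alpha'}h_{\alpha'}\Big).$$

*Proof.* Measure values from $r_j(0)$ in units of $\sigma_*$, and masses in units of $N_*$. Let $\xi_{j,\alpha}$ be $\nu_{j,\alpha}$ recentered at $r_j(\alpha)$. We prove (i) by induction over runs, together with the bound $M^{o(1)}E_w$ on the total variation of $\Delta\xi_{j,\alpha}$ at $w$. All these differences vanish at $v$.

*Step 1: thresholds.* Consider a run on $j$ starting at $u$, where the induction hypothesis holds. Suppose that $\delta_u\to0$ and $E_u\le M^{-c}$. We show that all thresholds of the run satisfy
$$|\Delta\tau|\le C\delta_u+M^{o(1)}E_u.\tag{10}$$

Move the origin to the first threshold of the first twin. Let $\mu_\alpha$ be the measures $\nu_{j,\alpha}$ of this twin at $u$, and put $\mu=\sum_\alpha\mu_\alpha$. By Lemma 11, their densities converge uniformly to $p_\alpha\varphi$, after rescaling $\varphi$. First moments on intervals converge too. For the common classes this follows from (6). For the others it follows from (4) and (5), since $g\le C_0$ and $|\bar z-\tau|=O(1)$.

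The measures of the second twin are the $\mu_\alpha$ translated by $\Delta y_u(\alpha)$, up to $M^{o(1)}E_u$ in total variation. All these measures live within $O(\ell)$ of the origin, up to negligible tails. Since the splits are regular, the thresholds of the run stay bounded, and bounded away from one another, in each twin.

Let $m(a,b)$ be the mean of $\mu$ conditioned on $(a,b)$, and put
$$F(a,\tau,b)=2\tau-m(a,\tau)-m(\tau,b).$$
A split of the run cuts an interval $(a,b)$ whose endpoints are infinite or earlier thresholds. Its threshold is the midpoint of the two empirical means. Using (5), and primes for the second twin, we get
$$|F(a,\tau,b)|\le M^{-1/2+o(1)},\qquad|F(a',\tau',b')|\le C\delta_u+M^{o(1)}E_u .$$
The function $F$ is locally Lipschitz in its finite endpoints, uniformly in $M$. By induction along the run, (10) follows if $\partial_\tau F$ is bounded below by a positive constant on compact subintervals of $(a,b)$.

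This derivative converges locally uniformly to the one computed from $\varphi$. In that limit, put $\Phi(z)=\int_z^b\varphi$. By log-concavity, the hazard rate $\varphi/\Phi$ is nondecreasing. Hence
$$\partial_\tau m(\tau,b)=\frac{\varphi(\tau)}{\Phi(\tau)^2}\int_\tau^b\Phi\le1.$$
Equality would force an exponential tail, which is excluded. Symmetrically, $\partial_\tau m(a,\tau)\le1$. So the limit of $\partial_\tau F$ is continuous and positive, which proves (10).

*Step 2: proof of (i).* If $\max(\delta_u,E_u)=M^{o(1)}$, the claimed bounds below $u$ are trivial. Otherwise (10) applies.

A split of the run restricts $\xi_{j,\alpha}$, whose density is bounded, at the point $\tau-y_u(\alpha)$. This adds at most $C(|\Delta\tau|+\delta_u)$ to the total variation distance. By (5), the bounds on the side and the proportions follow. For the other covariates, $\xi$ is convolved with a centered normal law. Its variance is bounded below and is a Lipschitz function of the normalized sides. This completes the induction.

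*Step 3: proof of (ii).* The node $w$ is fresh, since otherwise $E_w\ge\delta_w$. Also $E_w\le M^{-c/2}$, so the measures $\xi$ of the twins differ by $o(1)$ at $w$.

Apply Lemma 11 to both twins. For every common $\alpha$, the second limit density is the first one translated by $\lim\{\Delta y_w(\alpha)-\Delta\tau\}$. Comparing with $\alpha=0$ gives $\Delta y_w(\alpha)\to0$. Since $h$ is nonzero on some common class, $\delta_w\to0$. Thus (10) applies, and gives $\Delta\tau=O(\delta_w)$.

Let $\tau$ be the last threshold before $w'$. The mass of class $\alpha$ to its right tends to $p_\alpha\int_\tau^\infty\varphi$. Between the twins, this mass differs by
$$p_\alpha\varphi(\tau)\{\Delta y_w(\alpha)-\Delta\tau\}+o(\delta_w).$$
On dividing by the total mass, the term $\Delta\tau$ cancels. We obtain (ii), with $\chi$ the limit of $\varphi(\tau)/\int_\tau^\infty\varphi$. ∎

#### 5.3.3 Calm nodes are nearly homogeneous

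We show that, with probability tending to one, the variance of $H$ on every calm node is at most $\eta/2$.

View $H$ as a table indexed by classes, and hence as a multilinear form. Take a set $U$ of covariates and two classes $\alpha_j,\alpha_j'$ for each $j\in U$. Let $\Gamma_U(v)$ be $H$ evaluated at $e_{\alpha_j}-e_{\alpha_j'}$ for $j\in U$, and at $p_j(v)$ for $j\notin U$. Then $|\Gamma_U|\le2^d$, and $\Gamma_U(v)$ is the average of its values at the two children, weighted by their sizes. From any node we can therefore reach, within $2R$ levels, a fresh node split on any prescribed covariate without decreasing $|\Gamma_U|$.

Suppose that the variance on some calm node exceeds $\eta/2$, and descend $\lfloor J/2\rfloor$ levels. In the analysis of variance of $H$ on a node, the component indexed by $U$ has squared norm at most
$$\sum_{(\alpha_j,\alpha_j')_{j\in U}}\Gamma_U^2\prod_{j\in U}p_j(\alpha_j)p_j(\alpha_j').$$
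So we can fix a nonempty $U_0$ and pairs of classes such that $|\Gamma_{U_0}|\ge c$ and all these classes have proportions at least $c$.

With probability tending to one, the following holds at every stalled fresh node $v$ split on some $i\in U$, for all choices of classes with proportions at least $c$:
$$|\Gamma_{U\setminus\{i\}}(v^+)|\ge M^{-1/2-3\kappa}\,|\Gamma_U(v)|.\tag{11}$$
Indeed, twins share $\Gamma_U(v)$, and by (9) their values of $\Gamma_{U\setminus\{i\}}(v^+)$ differ by $t\,\Gamma_U(v)$. They cannot both violate (11).

**First case: $|U_0|\le d-1$.** Repeated use of (11) leads to a node split on some $j$ at which
$$|\Gamma_{\{j\}}|\ge cM^{-(d-2)/2-3d\kappa}.$$
But (8) gives $|\Gamma_{\{j\}}|\le2\ell\sigma_j/\beta\le M^{-(d-2)/2-\varepsilon/2+o(1)}$. Since $3d\kappa=\varepsilon/8$, this is a contradiction. Under Condition 2(iii), $\Gamma_U=0$ when $|U|=d$, so this is the only case.

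**Second case: $|U_0|=d=2$.** Consider the event that a stalled fresh node $v$ is split on the first covariate, with $|\Gamma_{\{1,2\}}|\ge c$ and the four proportions at least $c$. We show that it contains no twins for large $M$.

Otherwise, take a sequence of twins along which the table $H$ converges. Follow right children from $v$, and let $w_1,w_2,\dots$ be the next fresh nodes. At $w_s$, let $j$ be the split covariate and $i$ the other one. We claim that
$$\Delta p_i(w_s)=t_s\{q_s+o(1)\},\qquad|t_s|\ge cM^{-2\kappa}E_{w_s},$$
where $q_s$ has sum zero and is supported on the common classes, and where the contraction $Hq_s$ of the limiting table is not constant on the common classes of $j$.

For $s=1$, this follows from (9), because $E_{w_1}=M^{-1/2}$ and $|\Gamma_{\{1,2\}}|\ge c$. Suppose that it holds for $s$. Since $\beta/\sigma_*\ge M^{\varepsilon/2-o(1)}$,
$$\delta_{w_s}\asymp(\beta/\sigma_*)|t_s|,\qquad\text{and so}\qquad\delta_{w_s}\ge M^{\varepsilon/4}E_{w_s}.$$
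Lemma 13(ii) applies, with $h$ a nonzero multiple of $Hq_s$ plus a constant. It gives the required expansion at $w_{s+1}$, with
$$q_{s+1}(\alpha)=p_\alpha\Big(h_\alpha-\sum_{\alpha'}p_{\alpha'}h_{\alpha'}\Big),\qquad|t_{s+1}|\asymp\delta_{w_s}=E_{w_{s+1}}.$$
The bilinear form $H$ evaluated at $q_s$ and $q_{s+1}$ is a nonzero multiple of $\operatorname{Var}_p(h)>0$. Since $q_s$ has sum zero and is supported on the common classes, $Hq_{s+1}$ is not constant on them. This proves the claim.

It follows that $\delta_{w_s}\ge M^{s\varepsilon/4-1/2}$. For $s=\lceil4/\varepsilon\rceil$, this contradicts $\delta_{w_s}=O(\ell)$.

**Third case: $|U_0|=d\ge3$ and $K=2$.** All classes are now common. Put
$$\rho(w)=\max_l|\Gamma_{U_0\setminus\{l\}}(w)|.$$
The contrast $\Gamma_{U_0\setminus\{l\}}$ is an affine function of $p_l(\alpha_l)$ alone, with slope $\Gamma_{U_0}$. We claim that the following holds with probability tending to one.

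> (12) Let $v$ be stalled, fresh and split on $i$, and let $j\ne i$. Suppose that $b=M^{(d-3)/2}|\Gamma_{\{i,j\}}(v)|$ is at least $M^{-1/2-\varepsilon/8}$. Then some $w$ within $k$ levels below $v$ has $\rho(w)\ge M^{\varepsilon/4}b$.

Otherwise, there is a sequence of twins that both violate (12). Put $\bar b=M^{\varepsilon/4}b\ge M^{-1/2}$. Since $|\Gamma_{U_0}|\ge c$, all proportions of the twins within $k$ levels differ by $O(\bar b)$.

This forces $\delta_w\le M^{o(1)}\bar b$ within $k-1$ levels. Indeed, at a first node where the bound failed, Lemma 13(ii) would make the proportions at $w^+$ differ by order $\delta_w\gg\bar b$. By Lemma 13(i), the normalized sides also differ by at most $M^{o(1)}\bar b$.

Now $\beta\Gamma_{\{j\}}(v^+)/\sigma_*$ is the size-weighted average of the same quantity over the first nodes at or below $v^+$ where $j$ is split. At such a node $w$, this quantity is $O(\ell)$ and differs between the twins by $\delta_w$. Hence
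$$\beta\,|\Delta\Gamma_{\{j\}}(v^+)|/\sigma_*\le M^{\varepsilon/4+o(1)}b.$$
By (9), the left side equals $(\beta/\sigma_*)\,|t\,\Gamma_{\{i,j\}}(v)|\ge M^{\varepsilon/2-2\kappa-o(1)}b$. This contradiction proves (12).

One use of (11) gives a node with $\rho\ge M^{-1/2-4\kappa}$. From any such node, $d-3$ further uses give a node as in (12), with $b\ge\rho M^{-3(d-3)\kappa}$. Then (12) gives a node where $\rho$ has been multiplied by at least $M^{\varepsilon/8}$. After $\lceil8/\varepsilon\rceil$ repetitions, $\rho$ exceeds $2^d$, which is impossible.

In all three cases we descended only a bounded number of levels beyond level $\lfloor J/2\rfloor$, so the nodes used were indeed stalled.

To conclude, note that refining a partition cannot increase the approximation error. Taking the first calm node on each path and using Lemma 10, we obtain
$$\mathcal A(\mathbb T_0)\le\eta/2+C/B+o(1)$$
with probability tending to one. It remains to choose $B$ large. ∎

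### 5.4 Proof of Theorem 3

At a node, put $x_j=N_j^{-1/2}\sum_{a\in A_j}s(a)$. The two classes of covariate $j$ have slice means $\pm\sigma_j\beta\prod_{i\ne j}x_i$. Let $L_1=(\log M)^2$. Let $X$ be the maximum of $2L_1$ and of all $|x_j|$ at the node and its ancestors.

We prove by induction that, on $\mathcal E$, every node with at least $M^{\delta/2}$ cells has a regular split and satisfies $X\le M^{\delta/(8d)}$.

Consider such a node, and suppose that its ancestors have regular splits and that it satisfies the bound on $X$. Its depth is $O(\log M)$. By Lemma 9, its sides are at least $cM^{\delta/(2d)}$, and $g_j\ge c$.

The measures $\nu_{j,+}$ and $\nu_{j,-}$ arise by imposing the same constraints on two Gaussian random walks, each with total mass $M/2$. At every step, the means of the increments differ by at most $C\beta X^{d-1}$ standard deviations. There are $O(\log M)$ steps. So the logarithm of the likelihood ratio of the two walks is $O(\beta X^{d-1}\log M)$, outside a set of probability $M^{-10}$ under either law. For every interval $\mathcal I$, this gives
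$$|\nu_{j,+}(\mathcal I)-\nu_{j,-}(\mathcal I)|\le C\beta X^{d-1}(\log M)\,\nu_{j,+}(\mathcal I)+M^{-9}.\tag{13}$$
The coefficient on the right is at most $M^{-1/4}$.

By (5) and (13), the first four moments of the values in $A_j$ are within $o(1)$ of those of the normalized $\nu_{j,+}$, in units of $\sigma_j$. Their variance is at least $g_j\ge c$. Hence the whole set $A_j$ is tame. Statement (7), whose proof does not involve the sizes of the sides, then gives $\pi\ge c_0$. Also $g_j\le2$, so the split is regular.

If this split is on $j$, then (5) and (13) show that in either child
$$|x_j|\le L_1\big(1+\beta N_j^{1/2}X^{d-1}\big),\tag{14}$$
while the other $x_i$ are unchanged.

For $d\ge3$, the hypothesis gives $\beta M^{1/2}(2L_1)^{d-1}\le1$. So $X$ remains equal to $2L_1$.

For $d=2$, (14) multiplies $X$ by at most $\max(1,2L_1\beta N_j^{1/2})$. After $k$ splits on $j$, we have $N_j\le(1-c_0)^kM$. The product of all these multipliers is therefore at most
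$$\exp\{C\log^2(2+2L_1\beta M^{1/2})\}.$$
If the constant $c(\delta)$ in the theorem is small enough, this gives $X\le M^{\delta/16}$. The induction is complete.

The mean of $H$ on a node is $|v|^{-1/2}\prod_jx_j$. It is thus at most $M^{-\delta/8}$ in absolute value whenever $|v|\ge M^{\delta/2}$. In a subtree with at most $M^{d-\delta}$ leaves, the smaller leaves cover a fraction at most $M^{-\delta/2}$ of the cells. Hence $\mathcal A(\mathbb T)\ge1-M^{-\delta/4}-M^{-\delta/2}$. ∎

### 5.5 Proof of Proposition 4

Write $M=2^kN$, with $\beta^2N\asymp(\log M)^6$. Index the first covariate by $(\omega_1,\omega_3,\dots,\omega_{2k-1},a)$ and the second by $(\omega_2,\omega_4,\dots,\omega_{2k},b)$, where $\omega_t=\pm1$ and $a,b\le N$. For a balanced sign function $s$ on $\{1,\dots,N\}$, let
$$H=s(a)s(b)+(\log M)^{-2}\sum_{t=1}^{2k}\omega_1\cdots\omega_t .$$

Consider a node obtained by fixing $\omega_1,\dots,\omega_t$, with $t<2k$. The centered slice means of $\beta H$ are $\pm\beta(\log M)^{-2}\omega_{t+1}$ for one covariate, and zero for the other. With probability tending to one, the slice means of the noise on all these deterministic nodes are
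$$O\big(\sqrt{(\log M)/N}\big)=o\big(\beta(\log M)^{-2}\big).$$
The algorithm therefore splits exactly on $\omega_1,\dots,\omega_{2k}$, in this order.

Each resulting block is an $N\times N$ checkerboard plus a constant, and $\beta^2N$ is polylogarithmic in $N$. By Section 5.4 and Markov's inequality, with probability tending to one, all but a vanishing fraction of the blocks have the following property: every node with at least $N^{\delta/2}$ cells has checkerboard mean $o(1)$. Unions of blocks have checkerboard mean zero. The counting argument at the end of Section 5.4 concludes. ∎

### 5.6 Proof of Theorem 5

Write $|\cdot|_2$ for the Euclidean norm of an array, and let $\lambda'\asymp M\log M$ be the penalty in Proposition 1. Let $f_0$ be the projection of $\beta H$ on the functions constant on the leaves of $\mathbb T_0$. Put $k_0=|\mathbb T_0|\le2^T$, and let $\widehat k$ be the number of leaves after pruning. By the definition of $\widehat f$,
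$$|\widehat f-\beta H|_2^2+\lambda'\widehat k\le|f_0-\beta H|_2^2+\lambda'k_0+2\langle W,\widehat f-f_0\rangle .$$

There are at most $(4d\,2^M)^k$ trees with $k$ leaves. Consider any two trees, with $k$ and $k'$ leaves, and the sum of their spaces of leafwise constant functions. By a chi-square tail bound and a union bound, with probability tending to one, the projection of $W$ on every such space has squared norm at most $CM(k+k')$. Then
$$2\langle W,\widehat f-f_0\rangle\le\tfrac14|\widehat f-f_0|_2^2+\lambda'(\widehat k+k_0),$$
and so
$$|\widehat f-\beta H|_2^2\le3|f_0-\beta H|_2^2+4\lambda'k_0 .$$
Dividing by $\beta^2M^d$ gives
$$\|\widehat f/\beta-H\|^2\le3\mathcal A(\mathbb T_0)+M^{1+o(1)}/S.$$
Theorem 2 and Proposition 1 prove the first claim.

For the second claim, comparison with the root gives $\lambda'(\widehat k-1)\le|Z|_2^2$. This is at most $2M^d$ with probability tending to one, since $\beta\to0$. Hence $\widehat k\le M^{d-1}$, and Theorem 3 applies to the pruned tree. ∎
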